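# The Critical Population Size for Robust Incentive Stackelberg Mean Field Linear-Quadratic Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the robust linear-quadratic incentive Stackelberg game of Xiang and Shi when the actions of the $N$ followers are hidden by nondegenerate noise. The leader's and the followers' strategies may depend only on the followers' states and the common noise. We assume the usual definiteness conditions, an attenuation level above the critical one, and Lipschitz continuity of four coefficients. Whether the leader can attain her robust team optimum is then governed by a second $H_\infty$ Riccati equation, whose attenuation level is the number of followers. Its critical level $\hat N$ is finite and independent of the followers' noise intensity. If $2\le N\le\hat N$, no incentive attains the team optimum, and approaching it drives every follower's cost to infinity. If $N>\hat N$ and $N\ge2+\lceil m_F/m_L\rceil$, where $m_L,m_F$ are the control dimensions, a finite-dimensional linear incentive attains it exactly at a strict Nash equilibrium. An example gives $\hat N$ in closed form.

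**Keywords:** Incentive Stackelberg game, mean field system, hidden action, $H_\infty$ constraint, Riccati equation

## 1 Introduction

In an incentive Stackelberg game, the leader commits to a rule that ties her input to the followers' behavior. She aims at the team optimum, the cost she would obtain by choosing every control herself. Ho et al. [8] gave a control-theoretic account of the problem. Başar [1] constructed affine incentives for stochastic problems in which the leader sees the follower's decision, and Cansever and Başar [3] treated partial information on that decision.

Incentives under an $H_\infty$ constraint were studied by Mukaidani et al. [12] for a large population and by Xiang and Shi [16] for a three-level hierarchy. Sanjari et al. [13] examined incentive design as the number of followers grows. The closest work is Xiang and Shi [17]. There the leader has a separate input for each follower, while her own dynamics and cost involve only population averages. Her incentive reacts instantly to each follower's action. It is optimal up to $O(1/\sqrt N)$, provided that a differential-algebraic system, the CC-incentive system, has a solution.

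Unobserved actions are the subject of contract theory; see Holmström [9] for teams and Sannikov [14] for continuous time. Élie and Possamaï [6] and Élie et al. [5] treated many interacting agents who receive terminal payments. The game of [17] has no such payments. For one follower and strategies depending on the state path, Hernández et al. [7] reduced the Stackelberg game to a stochastic target problem. In their example, the leader falls strictly short of the team optimum.

This paper asks whether the leader of [17] needs to see the followers' actions at all. The answer depends on how many followers there are, for two reasons. (i) At a Nash equilibrium, a deviation $\nu$ can raise the deviator's cost by at most the energy of $\nu$. (ii) A team-optimal leader must treat $\nu$ as noise, so the deviation moves the population average by a fixed linear response to $\nu/N$. The damage done to the deviator by the input $\nu/N$ must therefore have gain at most $N$. This is an $H_\infty$ condition, and it defines a critical population size $\hat N$.

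Under assumptions (A1)–(A4) and the information structure of Section 2, the contributions are as follows.

- For $2\le N\le\hat N$, no incentive attains the team optimum, even a nonlinear and path-dependent one. Under any finite bound on one follower's cost, the leader's loss is bounded away from zero (Theorem 3.1).
- Let $\kappa=2+\lceil m_F/m_L\rceil$, so that $\kappa=3$ when $m_F\le m_L$. For $N>\hat N$ and $N\ge\kappa$, a linear filter of the observations attains the finite-population team optimum at a strict Nash equilibrium. The CC-incentive system is not needed, and the followers' costs are bounded uniformly in $N$. Thus, for $N\geq\kappa$, the condition $N>\hat N$ is necessary and sufficient (Theorems 5.1–5.3).
- The constructed controls have energy $O(\sqrt\delta)$ on $[T-\delta,T]$. Under a terminal nondegeneracy condition, no exact incentive improves this order (Theorem 5.4).

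Several ingredients are borrowed. The leader's Riccati equation is from [17], and critical attenuation levels are classical [2]. The martingale form of incentive compatibility follows [14, 6]. Computing an agent's price from the other agents' data goes back to static mechanism design, for example Walker [15]. The nearest analogue of the threshold that we know is the curvature condition of Cisternas [4] for linear equilibria of a signal-jamming game.

Section 2 formulates the problem. Section 3 introduces $\hat N$ and proves the impossibility result. Section 4 constructs the incentive, and Section 5 verifies it. Section 6 gives an example, and Section 7 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|y|_M^2=\langle My,y\rangle$, and $M\gg0$ for uniform positive definiteness. A superscript $(N)$ denotes the average over the followers. Throughout, $\tau=T-t$, and $c$ is a positive constant that may change from line to line.

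Let $(\Omega,\mathcal F,\mathbb P)$ carry independent Brownian motions $W_0,Y_1,\dots,Y_N$ on $[0,T]$, with $W_0$ scalar and each $Y_i$ of dimension $m_F$. Let $\mathbb F$ be their augmented filtration. Denote by $\mathcal U$ the $\mathbb F$-progressive processes, of any dimension, with $\int_0^T|u|^2dt<\infty$ a.s.

An *incentive* is a process $u_0=(u_{01},\dots,u_{0N})\in\mathcal U$ with $u_{0i}\in\mathbb R^{m_L}$. It determines the followers' states in $\mathbb R^n$ by
$$
dx_i=[\tilde Ax_i+\tilde Fx^{(N)}+\tilde Hu_{0i}]dt+\sigma dY_i,\qquad x_i(0)=x, \tag{2.1}
$$
where $\sigma=\tilde B\varsigma$ and $\varsigma(t)$ is an invertible $m_F\times m_F$ matrix.

A profile $u_1=(u_{11},\dots,u_{1N})\in\mathcal U$, with $u_{1i}\in\mathbb R^{m_F}$, is *admissible* if the stochastic exponential of $\sum_i\int\langle\varsigma^{-1}u_{1i},dY_i\rangle$ is a martingale. It then defines a measure $\mathbb P^{u_1}$ equivalent to $\mathbb P$. Under this measure, $W_0$ and $W_i=Y_i-\int_0^\cdot\varsigma^{-1}u_{1i}dt$ are independent Brownian motions, and
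$$
\sigma dY_i=\tilde Bu_{1i}dt+\sigma dW_i .
$$
So (2.1) is the followers' equation of [17]. The leader's state and the costs are also those of [17]:
$$
\begin{aligned}
dx_0&=[Ax_0+Bu_0^{(N)}+Fx^{(N)}+Hu_1^{(N)}+Ev]dt+[Cx_0+Du_0^{(N)}+Ox^{(N)}]dW_0,\quad x_0(0)=\xi,\\
\mathcal J_0&=\mathbb E^{u_1}\Big\{\int_0^T\big[|x_0-\Gamma_1x^{(N)}|_Q^2+|u_0^{(N)}|_{R_0}^2+|u_1^{(N)}|_{R_1}^2-\gamma^2|v|_{R_2}^2\big]dt+|x_0(T)-\Gamma_2x^{(N)}(T)|_G^2\Big\},\\
\mathcal J_i&=\mathbb E^{u_1}\Big\{\int_0^T\big[|x_i-\tilde\Gamma_1x^{(N)}|_{\tilde Q}^2+|u_{0i}|_{\tilde R_0}^2+|u_{1i}|_{\tilde R_1}^2\big]dt+|x_i(T)-\tilde\Gamma_2x^{(N)}(T)|_{\tilde G}^2\Big\}.
\end{aligned}
$$
The worst-case cost $\mathcal J_0^{wo}(u_0,u_1)$ is the supremum of $\mathcal J_0$ over $v\in\mathcal U$ with $\mathbb E^{u_1}\int_0^T|v|^2dt<\infty$.

We use the following assumptions.

**(A1)** All coefficients are deterministic, measurable and bounded. Moreover, $Q,G,\tilde Q,\tilde G\ge0$ and $R_0,R_1,R_2,\tilde R_0,\tilde R_1\gg0$.

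**(A2)** $\gamma>\hat\gamma$ in the sense of [17]. That is, the following equation is solvable on $[0,T]$:
$$
\dot K+KA+A^\top K+C^\top KC+Q+\gamma^{-2}KER_2^{-1}E^\top K=0,\qquad K(T)=G.
$$

**(A3)** $\tilde B^\top\tilde B\gg0$, and $\varsigma,\varsigma^{-1}$ are bounded.

**(A4)** $\tilde B,H,R_1,\tilde R_1$ are Lipschitz in $t$.

Taking $\tilde R_0^{1/2}u_{0i}$ and $\tilde R_1^{1/2}u_{1i}$ as the controls preserves these assumptions. We do so from now on, so that $\tilde R_0=I$ and $\tilde R_1=I$.

**Remark 2.1.** (i) The leader recovers $Y_i$ from the followers' states and her own inputs through (2.1). She cannot separate the action $u_{1i}$ from the noise $W_i$.

(ii) For $m_F=1$, the noises are scalar, as in [17]. If also $n=1$, then (A3) only says that $\tilde B$ and $\sigma$ are bounded away from zero.

(iii) Strategies do not use $x_0$. The followers' game therefore does not involve $v$, and they need no belief about the disturbance.

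**Definition 2.1.** An admissible profile is a *Nash equilibrium* for $u_0$ if all $\mathcal J_i$ are finite and no follower can lower his cost by a unilateral change to another admissible profile. It is *strict* if every such change on a set of positive $dt\otimes d\mathbb P$ measure raises his cost.

We use two standard facts.

1. The solution of a Lyapunov equation $\dot S+SA'+A'^\top S+C'^\top SC'+Q'=0$ with bounded coefficients, source $Q'\ge0$ and $S(T)\ge0$ is nonnegative [18, Chapter 6]. This applies to differences of Riccati solutions, since $S_1MS_1-S_2MS_2=(S_1-S_2)M\bar S+\bar SM(S_1-S_2)$ with $\bar S=(S_1+S_2)/2$.
2. Every $(\mathbb F,\mathbb P^{u_1})$-martingale is a constant plus a stochastic integral with respect to $(W_0,\dots,W_N)$ [10, Chapter III].

**Lemma 2.1.** *Let $W$ be a Brownian motion under a measure $\mathbb Q$ equivalent to $\mathbb P$. Let $\vartheta\in\mathcal U$, and let $\mathcal E$ be the stochastic exponential of $\int\langle\vartheta,dW\rangle$. Put $T_k=\inf\{t:\int_0^t|\vartheta|^2ds\ge k\}\wedge T$ and $d\mathbb Q_k=\mathcal E(T_k)d\mathbb Q$. If $\sup_k\mathbb E^{\mathbb Q_k}\int_0^{T_k}|\vartheta|^2dt<\infty$, then $\mathcal E$ is a martingale.*

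*Proof.* By Markov's inequality, $\mathbb E^{\mathbb Q}\mathcal E(T)\ge\mathbb Q_k(T_k=T)\ge1-c/k$. ∎

## 3 The team optimum and the critical population size

### 3.1 The leader's team-optimal problem

Set $\mathcal X=\mathbf{col}[x_0,x^{(N)}]$, $u^{(N)}=\mathbf{col}[u_0^{(N)},u_1^{(N)}]$, $\bar\xi=\mathbf{col}[\xi,x]$, and
$$
\bar A=\begin{pmatrix}A&F\\0&\tilde A+\tilde F\end{pmatrix},\quad
\bar B=\begin{pmatrix}B&H\\\tilde H&\tilde B\end{pmatrix},\quad
\bar C=\begin{pmatrix}C&O\\0&0\end{pmatrix},\quad
\bar D=\begin{pmatrix}D&0\\0&0\end{pmatrix},\quad
\bar E=\begin{pmatrix}E\\0\end{pmatrix},\quad
\iota=\begin{pmatrix}0\\I_n\end{pmatrix}.
$$
Let $\bar R=\mathrm{diag}(R_0,R_1)$, $\bar Q=(I,-\Gamma_1)^\top Q(I,-\Gamma_1)$ and $\bar G=(I,-\Gamma_2)^\top G(I,-\Gamma_2)$. The leader's Riccati equation is
$$
\dot P+P\bar A+\bar A^\top P+\bar C^\top P\bar C+\bar Q+\gamma^{-2}P\bar ER_2^{-1}\bar E^\top P-\Theta^\top\hat R\Theta=0,\qquad P(T)=\bar G, \tag{3.1}
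$$
where $\hat R=\bar R+\bar D^\top P\bar D$ and $\Theta=\mathbf{col}[\Theta_0,\Theta_1]=-\hat R^{-1}(\bar B^\top P+\bar D^\top P\bar C)$.

Under (A1)–(A2), it has a solution $P\ge0$ on $[0,T]$; compare [17, Theorem 3.3]. Indeed, delete the last term of (3.1). The upper left block of the resulting equation is the equation in (A2), and the other blocks are successively linear. So it has a global solution $\bar K$. As long as $P$ exists with $\hat R\gg0$, both $P$ and $\bar K-P$ solve Lyapunov equations with nonnegative sources. For $P$, the coefficients are $\bar A+\bar B\Theta$ and $\bar C+\bar D\Theta$. Hence $0\le P\le\bar K$, and $P$ extends to $[0,T]$.

Put
$$
\Theta_v=\gamma^{-2}R_2^{-1}\bar E^\top P,\qquad A_*=\bar A+\bar B\Theta+\bar E\Theta_v,\qquad C_*=\bar C+\bar D\Theta.
$$
These matrices depend on neither $N$ nor $\varsigma$. For an admissible profile with noises $W_k$, define
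$$
dX=A_*Xdt+C_*XdW_0+\frac1N\iota\sigma\sum_{k=1}^NdW_k,\qquad X(0)=\bar\xi, \tag{3.2}
$$
and let
$$
V_N=|\bar\xi|_{P(0)}^2+\frac1N\int_0^T\mathrm{Tr}(\sigma^\top\iota^\top P\iota\sigma)dt.
$$

**Proposition 3.1.** *Let (A1)–(A3) hold, and let $u_0,u_1$ be square integrable under $\mathbb P^{u_1}$. Then $\mathcal J_0^{wo}\ge V_N$, with equality if and only if $u^{(N)}=\Theta X$. Moreover, with $c$ independent of the controls,*
$$
\mathbb E^{u_1}\sup_{t\le T}|x^{(N)}-\iota^\top X|^2\le c\,(\mathcal J_0^{wo}-V_N). \tag{3.3}
$$

*Proof.* Itô's formula for $|\mathcal X|_P^2$ gives
$$
\mathcal J_0=V_N+\mathbb E^{u_1}\int_0^T\big[|u^{(N)}-\Theta\mathcal X|_{\hat R}^2-\gamma^2|v-\Theta_v\mathcal X|_{R_2}^2\big]dt. \tag{3.4}
$$
Take $v=\Theta_v\mathcal X$ and put $e=u^{(N)}-\Theta\mathcal X$. Then $\mathcal J_0^{wo}-V_N\ge\mathbb E^{u_1}\int_0^T|e|_{\hat R}^2dt$. The process $\mathcal X$ solves (3.2) with the additional terms $\bar Be\,dt+\bar De\,dW_0$. The standard SDE estimate gives (3.3). It also shows that $\mathcal J_0^{wo}=V_N$ forces $e=0$ and $\mathcal X=X$.

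Conversely, let $u^{(N)}=\Theta X$. At $v=\Theta_vX$ we have $\mathcal X=X$, so both squares in (3.4) vanish. This $v$ is therefore a stationary point, with value $V_N$. The quadratic part of $v\mapsto\mathcal J_0$ equals
$$
-\gamma^2\mathbb E^{u_1}\int_0^T|v-\gamma^{-2}R_2^{-1}E^\top Ky|_{R_2}^2dt,
$$
where $dy=(Ay+Ev)dt+Cy\,dW_0$ and $y(0)=0$. Hence the map is concave, and the stationary point is a maximum. ∎

The same proof applies when the leader chooses all controls as processes adapted to the noises. Thus $V_N$ is the value of the centralized Problem (L1) of [17].

**Definition 3.1.** A pair $(u_0,u_1)$ is an *exact robust incentive pair* if $u_1$ is a Nash equilibrium for $u_0$ and $\mathcal J_0^{wo}(u_0,u_1)=V_N$.

### 3.2 An auxiliary $H_\infty$ problem for one follower

For the variable $z=\mathbf{col}[x_i,X]\in\mathbb R^{3n}$, define
$$
\mathbf A=\begin{pmatrix}\tilde A&\tilde F\iota^\top\\0&A_*\end{pmatrix},\quad
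\mathbf C=\begin{pmatrix}0&0\\0&C_*\end{pmatrix},\quad
\mathbf B_0=\begin{pmatrix}\tilde H\\0\end{pmatrix},\quad
\mathbf B_1=\begin{pmatrix}\tilde B\\0\end{pmatrix},\quad
\mathbf B_2=\begin{pmatrix}0\\\iota\tilde B\end{pmatrix},
$$
$$
\mathbf Q=(I,-\tilde\Gamma_1\iota^\top)^\top\tilde Q(I,-\tilde\Gamma_1\iota^\top),\qquad
\mathbf G=(I,-\tilde\Gamma_2\iota^\top)^\top\tilde G(I,-\tilde\Gamma_2\iota^\top).
$$
For $\mu>0$, consider
$$
\begin{cases}
\dot\Sigma+\Sigma\mathbf A+\mathbf A^\top\Sigma+\mathbf C^\top\Sigma\mathbf C+\mathbf Q-\Sigma\big(\mathbf B_0\mathbf B_0^\top+\mathbf B_1\mathbf B_1^\top-\mu^{-2}\mathbf B_2\mathbf B_2^\top\big)\Sigma=0,\\
\Sigma(T)=\mathbf G.
\end{cases} \tag{3.5}
$$
The *critical population size* is
$$
\hat N:=\inf\{\mu>0:\ \text{(3.5) has a solution on }[0,T]\}.
$$
It depends on neither $N$ nor $\varsigma$.

**Proposition 3.2.** *Let (A1)–(A2) hold. Then $\hat N<\infty$, and (3.5) is solvable on $[0,T]$ if and only if $\mu>\hat N$. The solution is nonnegative and nonincreasing in $\mu$. If $\mu\le\hat N$, its maximal interval is $(t^*,T]$ for some $t^*\ge0$, and*
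$$
\int_{t^*}^T\mathrm{Tr}(\mathbf B_2^\top\Sigma\mathbf B_2)dt=\infty. \tag{3.6}
$$

*Proof.* Equation (3.5) is a Lyapunov equation with drift matrix $\mathbf A-(\mathbf B_0\mathbf B_0^\top+\mathbf B_1\mathbf B_1^\top)\Sigma$ and a nonnegative source. Hence $\Sigma\ge0$. For $\mu'>\mu$, the difference $\Sigma_\mu-\Sigma_{\mu'}$ solves a Lyapunov equation with source $(\mu^{-2}-\mu'^{-2})\Sigma_{\mu'}\mathbf B_2\mathbf B_2^\top\Sigma_{\mu'}$. So $0\le\Sigma_{\mu'}\le\Sigma_\mu$, and solvability at $\mu$ implies solvability at $\mu'$.

At $\mu^{-2}=0$, the solution is bounded by that of the equation without the quadratic term, so it is global. By continuous dependence, global solvability is an open condition on $\mu^{-2}\in[0,\infty)$. This proves the assertions on $\hat N$.

If $\mu\le\hat N$, then $\mathrm{Tr}\,\Sigma(t)\to\infty$ as $t\downarrow t^*$. Since $\Sigma^2\le(\mathrm{Tr}\,\Sigma)\Sigma$, taking traces in (3.5) gives
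$$
-\frac d{dt}\log(1+\mathrm{Tr}\,\Sigma)\le c+\mu^{-2}\mathrm{Tr}(\mathbf B_2^\top\Sigma\mathbf B_2).
$$
Integration yields (3.6). ∎

From now on, $\Sigma$ is the solution for $\mu=N$. On its interval of existence, put
$$
\Psi_0=-\mathbf B_0^\top\Sigma,\qquad\Psi_1=-\mathbf B_1^\top\Sigma,\qquad\Psi_2=N^{-1}\mathbf B_2^\top\Sigma,
$$
$$
h=\big|\Sigma^{1/2}(\mathbf B_1+N^{-1}\mathbf B_2)\varsigma\big|^2+\frac{N-1}{N^2}\big|\Sigma^{1/2}\mathbf B_2\varsigma\big|^2.
$$

**Lemma 3.1.** *Suppose that $\Sigma$ exists on $[s,T]$. Let $z(s)$ and the adapted inputs $a_0,a_1,\nu$ be square integrable, and let*
$$
dz=[\mathbf Az+\mathbf B_0a_0+\mathbf B_1a_1+N^{-1}\mathbf B_2\nu]dt+\mathbf Cz\,dW_0+\mathbf B_1\varsigma dW_i+N^{-1}\mathbf B_2\varsigma\sum_{k=1}^NdW_k. \tag{3.7}
$$
*Then*
$$
\begin{aligned}
&\mathbb E\Big\{\int_s^T\big[|z|_{\mathbf Q}^2+|a_0|^2+|a_1|^2-|\nu|^2\big]dt+|z(T)|_{\mathbf G}^2\Big\}\\
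&\quad=\mathbb E|z(s)|_{\Sigma(s)}^2+\int_s^Th\,dt+\mathbb E\int_s^T\big[|a_0-\Psi_0z|^2+|a_1-\Psi_1z|^2-|\nu-\Psi_2z|^2\big]dt.
\end{aligned} \tag{3.8}
$$

*Proof.* By (3.5), the drift of $|z|_\Sigma^2$ is
$$
h-|z|_{\mathbf Q}^2+\sum_{l=0}^1\big(|\Psi_lz|^2-2\langle\Psi_lz,a_l\rangle\big)-|\Psi_2z|^2+2\langle\Psi_2z,\nu\rangle.
$$
The stochastic integrals are martingales because $\mathbb E\sup|z|^2<\infty$. Integrate and complete the squares. ∎

### 3.3 Impossibility up to the critical size

The next lemma limits how severely any incentive can punish a deviation.

**Lemma 3.2.** *Let (A1) and (A3) hold. Let $\hat u_1$ be a Nash equilibrium for $u_0$, with noises $\hat W_k$. Let $\Phi_i$ be the random variable inside the expectation defining $\mathcal J_i(u_0,\hat u_1)$.*

*(i) The integrand of the martingale $M(t)=\mathbb E^{\hat u_1}[\Phi_i|\mathcal F_t]$ with respect to $\hat W_i$ is $-2\varsigma^\top\hat u_{1i}$.*

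*(ii) Let $u_1$ be an admissible profile obtained by replacing $\hat u_{1i}$ with $\hat u_{1i}+\nu$, where $\mathbb E^{u_1}\int_0^T|\nu|^2dt<\infty$. Then*
$$
\mathcal J_i(u_0,u_1)\le\mathcal J_i(u_0,\hat u_1)+\mathbb E^{u_1}\int_0^T|\nu|^2dt. \tag{3.9}
$$

*Proof.* A deviation changes the measure, but leaves $u_0$ and the followers' states unchanged as functions on $\Omega$. The realized cost after the deviation is therefore
$$
\Phi_i+\int_0^T\big[2\langle\hat u_{1i},\nu\rangle+|\nu|^2\big]dt.
$$
Under the new measure, $d\hat W_i=dW_i+\varsigma^{-1}\nu dt$.

Let $Z_0,\dots,Z_N$ be the integrands of $M$, and put $\pi=\hat u_{1i}+\frac12(\varsigma^\top)^{-1}Z_i$. Let $T_k$ be the first time at which $\int_0^t(|\hat u_{1i}|^2+\sum_j|Z_j|^2)ds$ reaches $k$, capped at $T$. The deviation $\nu=-\pi\mathbf 1_{[0,T_k]}$ is admissible by Novikov's condition. Its density with respect to $\mathbb P^{\hat u_1}$ is $\mathcal F_{T_k}$-measurable, so
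$$
\mathbb E^{u_1}\Phi_i=\mathbb E^{u_1}M(T_k)=M(0)+\mathbb E^{u_1}\int_0^{T_k}\langle Z_i,\varsigma^{-1}\nu\rangle dt.
$$
The cost of this deviation is thus $M(0)-\mathbb E^{u_1}\int_0^{T_k}|\pi|^2dt$. The Nash property forces $\pi=0$, which is (i).

Now let $\nu$ be as in (ii). By (i), $M'=M+2\int_0^\cdot\langle\hat u_{1i},\nu\rangle dt$ is a local martingale under $\mathbb P^{u_1}$. Since $M(t)\ge\int_0^t|\hat u_{1i}|^2ds$, we have $M'(t)\ge-\int_0^T|\nu|^2ds$, and this bound is integrable. Fatou's lemma gives $\mathbb E^{u_1}M'(T)\le M(0)$, which is (3.9). ∎

**Theorem 3.1.** *Let (A1)–(A3) hold, and let $2\le N\le\hat N$. For every $\bar J<\infty$ there is $\delta>0$ such that*
$$
\mathcal J_0^{wo}(u_0,\hat u_1)\ge V_N+\delta
$$
*for every incentive $u_0$ and every Nash equilibrium $\hat u_1$ for $u_0$ with $\min_{1\le i\le N}\mathcal J_i(u_0,\hat u_1)\le\bar J$. In particular, no exact robust incentive pair exists.*

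*Proof.* Suppose not. Then there are an index $i$ and a sequence of incentives and equilibria with $\mathcal J_i\le\bar J$ and $\mathcal J_0^{wo}\to V_N$. We suppress the index of the sequence. Let $\hat W_k$ be the equilibrium noises, let $X$ solve (3.2) with these noises, and put $e=x^{(N)}-\iota^\top X$. By (3.3), $\mathbb E^{\hat u_1}\sup|e|^2\to0$. Fix $s\in(t^*,T)$.

*Step 1: a deviation.* On $[s,T]$, let $\bar z(s)=0$ and
$$
d\bar z=[\mathbf A+\mathbf B_0\Psi_0+\mathbf B_1(\Psi_1-\Psi_2)]\bar z\,dt+\mathbf C\bar z\,dW_0+\mathbf B_1\varsigma d\hat W_i+N^{-1}\mathbf B_2\varsigma\sum_kd\hat W_k.
$$
Follower $i$ deviates by $\nu=\Psi_2\bar z\mathbf 1_{[s,T]}$. Under each stopped measure of Lemma 2.1, $\bar z$ solves a linear SDE with uniformly bounded coefficients. So the deviation is admissible. Write $\mathbb P'$, $\mathbb E'$ and $\mathcal J_i'$ for the resulting measure, expectation and cost.

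Under $\mathbb P'$, the process $\bar z$ solves (3.7) with inputs $(\Psi_0\bar z,\Psi_1\bar z,\Psi_2\bar z)$. Its law is therefore the same along the sequence. The density $d\mathbb P'/d\mathbb P^{\hat u_1}$ is a fixed functional of $(W_0,\hat W_1,\dots,\hat W_N)$, so its law under $\mathbb P^{\hat u_1}$ is also fixed. By uniform integrability,
$$
\mathbb P'(\sup|e|>\varepsilon)\to0\qquad\text{for every }\varepsilon>0. \tag{3.10}
$$

*Step 2: an orthogonality relation.* Let $\check x$ solve (2.1) for follower $i$ with $\iota^\top X$ in place of $x^{(N)}$. Under $\mathbb P'$, the process $z=\mathbf{col}[\check x,X]$ solves (3.7) with inputs $(u_{0i},u_{1i},\nu)$, where $u_{1i}=\hat u_{1i}+\nu$. By (3.9), these inputs are bounded in $L^2(\mathbb P')$ along the sequence.

In the Hilbert space $L^2(s,T;\mathbb R^{3n+m_L+m_F})\times\mathbb R^{3n}$, define
$$
\check\zeta=(\mathbf Q^{1/2}z,u_{0i},u_{1i};\mathbf G^{1/2}z(T)),\qquad
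\bar\zeta=(\mathbf Q^{1/2}\bar z,\Psi_0\bar z,\Psi_1\bar z;\mathbf G^{1/2}\bar z(T)).
$$
Apply (3.8) to $\bar z+\lambda(z-\bar z)$, with the corresponding combination of the first two inputs and the same $\nu$. The left side is $\mathbb E'\|\bar\zeta+\lambda(\check\zeta-\bar\zeta)\|^2-\mathbb E'\int_s^T|\nu|^2dt$. The right side is $\int_s^Th\,dt$ plus a multiple of $\lambda^2$. Comparing coefficients gives
$$
\mathbb E'\|\bar\zeta\|^2=\int_s^Th\,dt+\mathbb E'\int_s^T|\nu|^2dt,\qquad\mathbb E'\langle\check\zeta-\bar\zeta,\bar\zeta\rangle=0. \tag{3.11}
$$

*Step 3: the cost of the deviation.* Define $\zeta$ like $\check\zeta$, with $\mathbf{col}[x_i,X+\iota e]$ in place of $z$. Then $\|\zeta\|^2$ is the follower's realized cost on $[s,T]$, so $\mathbb E'\|\zeta\|^2\le\mathcal J_i'$. Both $\zeta$ and $\check\zeta$ are bounded in $L^2(\mathbb P')$, and $\|\zeta-\check\zeta\|\le c\sup|e|$. Therefore
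$$
\mathbb E'|\langle\zeta-\check\zeta,\bar\zeta\rangle|\le c\varepsilon+c\,\big(\mathbb E'[\|\bar\zeta\|^2;\ \sup|e|>\varepsilon]\big)^{1/2}.
$$
The law of $\bar\zeta$ is fixed, so (3.10) shows that the left side tends to zero. By (3.11),
$$
\mathcal J_i'\ge2\mathbb E'\langle\zeta,\bar\zeta\rangle-\mathbb E'\|\bar\zeta\|^2=\int_s^Th\,dt+\mathbb E'\int_s^T|\nu|^2dt+o(1).
$$
Comparison with (3.9) gives $\bar J\ge\int_s^Th\,dt$. Since $N\ge2$ and $\varsigma^{-1}$ is bounded, (3.6) makes this integral diverge as $s\downarrow t^*$. This is a contradiction. ∎

## 4 The incentive strategy above the critical size

In this section, (A1)–(A4) hold, $N>\hat N$, and $N\ge\kappa=2+\lceil m_F/m_L\rceil$. Put $\mathcal I=\mathbf{col}[\iota^\top,I_{2n}]$ and
$$
\Lambda_0=\Theta_0-\Psi_0\mathcal I,\qquad\Lambda_1=\Theta_1-(\Psi_1-\Psi_2)\mathcal I.
$$
Since $\Theta_1=-R_1^{-1}(H^\top,\tilde B^\top)P$, assumption (A4) makes $\Lambda_1$ Lipschitz. By the monotonicity in Proposition 3.2, the functions $\Psi_l$, $\Lambda_l$ and $\dot\Lambda_1$ are bounded uniformly over integers $N>\hat N$.

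We seek an incentive and recommended actions of the form
$$
\hat u_{0i}=\Psi_0z_i+\beta_i,\qquad\hat u_{1i}=(\Psi_1-\Psi_2)z_i+\alpha_i, \tag{4.1}
$$
where $z_i$ will turn out to be $\mathbf{col}[x_i,X]$. Team optimality requires $\sum_i\beta_i=N\Lambda_0X$ and $\sum_i\alpha_i=N\Lambda_1X$.

The correction $\beta_i$ will have two parts. One is a small multiple of a score $\eta_i$, which records follower $i$'s performance. The other is an offset $w_i$, which he cannot influence. Their cross term in $|\beta_i|^2$ prices his action.

**Teams.** Form $\lfloor N/\kappa\rfloor$ disjoint teams of $\kappa$ followers, and put $\theta=N/\lfloor N/\kappa\rfloor<2\kappa$. All teams are treated alike, so we describe the team $\{1,\dots,\kappa\}$.

Let $L_i$ consist of the first $m_F$ columns of $(iI_{m_L},i^2I_{m_L},\dots,i^{\kappa-2}I_{m_L})$. A Vandermonde matrix on $\kappa-1$ distinct nodes is invertible. Hence, for each $j\le\kappa$, the map $(w_i)_{i\ne j}\mapsto(\sum w_i,\sum L_i^\top w_i)$ is onto $\mathbb R^{m_L}\times\mathbb R^{m_F}$. A right inverse provides constant matrices with
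$$
U_{jj}=0,\quad U'_{jj}=0,\quad\sum_iU_{ij}=I,\quad\sum_iU'_{ij}=0,\quad\sum_iL_i^\top U_{ij}=0,\quad\sum_iL_i^\top U'_{ij}=I. \tag{4.2}
$$

**Channels.** The leader runs $\kappa$ linear filters for the team, called channels. Channel $j$ processes the signals of the followers in $I_j$, where $I_1=\{1,\kappa+1,\dots,N\}$ and $I_j=\{j\}$ for $2\le j\le\kappa$. For a parameter $\epsilon\in(0,1]$, its state is
$$
\chi^j=\mathbf{col}[\epsilon^{-1}X^j,x_1^j,\dots,x_\kappa^j,\eta_1^j,\dots,\eta_\kappa^j],
$$
with $X^j\in\mathbb R^{2n}$, $x_i^j\in\mathbb R^n$ and $\eta_i^j\in\mathbb R^{m_F}$. Write $z_i^j=\mathbf{col}[x_i^j,X^j]$.

Given a vector $p^j\in\mathbb R^{m_L}$, to be fixed below, define the following linear functions of $(\chi^j,p^j)$ in the order shown. The sums run over the team.
$$
\begin{aligned}
f^j&=\theta\Lambda_0X^j-\epsilon\sum_kL_k\eta_k^j,\\
q^j&=-\epsilon^{-1}\theta\tau^{3/4}\Lambda_1X^j-\epsilon\tau\sum_kL_k^\top L_k\eta_k^j,\\
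\omega_i^j&=U_{ij}p^j+U'_{ij}q^j,\\
\alpha_i^j&=-\epsilon\tau^{-3/4}L_i^\top(\epsilon\tau L_i\eta_i^j+\omega_i^j),\\
g^j&=\epsilon^{-1}\theta\Big[\frac d{dt}(\tau^{3/4}\Lambda_1)+\tau^{3/4}\Lambda_1A_*\Big]X^j+\epsilon\sum_kL_k^\top L_k\Big[\tau^{1/4}\big(\tfrac12\alpha_k^j-\Psi_2z_k^j\big)-\eta_k^j\Big],\\
w_i^j&=U_{ij}f^j+U'_{ij}g^j,\qquad\beta_i^j=\epsilon L_i\eta_i^j+w_i^j.
\end{aligned} \tag{4.3}
$$
By (4.2), $\sum_iw_i^j=f^j$ and $\sum_iL_i^\top\omega_i^j=q^j$. Hence, whatever $p^j$ is,
$$
\sum_{i=1}^\kappa\beta_i^j=\theta\Lambda_0X^j,\qquad\sum_{i=1}^\kappa\alpha_i^j=\theta\Lambda_1X^j. \tag{4.4}
$$
The channel is driven by innovations $\hat W_k$, defined in (4.9) below:
$$
\begin{aligned}
dX^j&=A_*X^jdt+C_*X^jdW_0+N^{-1}\iota\sigma\sum_{k\in I_j}d\hat W_k,\\
dx_i^j&=\big[\tilde Ax_i^j+\tilde F\iota^\top X^j+\tilde H(\Psi_0z_i^j+\beta_i^j)+\tilde B\big((\Psi_1-\Psi_2)z_i^j+\alpha_i^j\big)\big]dt+\mathbf 1_{\{i=j\}}\sigma d\hat W_i,\\
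d\eta_i^j&=\tau^{-3/4}\big[(\tfrac12\alpha_i^j-\Psi_2z_i^j)dt+\mathbf 1_{\{i=j\}}\varsigma d\hat W_i\big].
\end{aligned} \tag{4.5}
$$
The initial values are $X^1(0)=\bar\xi$, $x_i^1(0)=x$, and zero otherwise. By construction, the $dt$-coefficient of $q^j$ along (4.5) is $-g^j$. The next lemma gives the matching property for $p^j$.

**Lemma 4.1.** *There are $\epsilon\in(0,1]$ and deterministic matrices $\rho^j(t)$ with $|\rho^j|\le c\tau$ such that, for $p^j=\rho^j\chi^j$, the $dt$-coefficient of $p^j$ along (4.5) is $-f^j$. Neither $\epsilon$ nor $c$ depends on $N$.*

*Proof.* Drop the index $j$. Since $|X|\le\epsilon|\chi|$, (4.3) gives, uniformly in $\epsilon$ and $N$,
$$
|f|\le c\epsilon|\chi|,\quad|q|\le c\tau^{3/4}|\chi|,\quad|\alpha_i|\le c(|\chi|+\tau^{-3/4}|p|),\quad|g|\le c(\tau^{-1/4}|\chi|+\tau^{-1/2}|p|).
$$
So the $dt$-coefficient of $\chi$ is $M_1\chi+M_2p$, and $f=M_3\chi$, where
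$$
|M_1|\le c\tau^{-3/4},\qquad|M_2|\le c\tau^{-3/2},\qquad|M_3|\le c\epsilon.
$$
It suffices to solve $\dot\rho+\rho M_1+\rho M_2\rho+M_3=0$ with $|\rho|\le c\tau$. As $M_1$ is integrable, its transition matrix $\Upsilon(s,t)$ is bounded. Consider
$$
(\mathcal T\rho)(t)=\int_t^T(M_3+\rho M_2\rho)(s)\Upsilon(s,t)ds
$$
on continuous functions with the norm $\|\rho\|=\sup_{t<T}|\rho(t)|/\tau$. For some $c_1\ge1$ independent of $\epsilon$ and $N$,
$$
\|\mathcal T\rho\|\le c_1(\epsilon+\|\rho\|^2),\qquad\|\mathcal T\rho-\mathcal T\rho'\|\le c_1(\|\rho\|+\|\rho'\|)\|\rho-\rho'\|.
$$
For $\epsilon=1/(8c_1^2)$, the map $\mathcal T$ is a contraction of the ball of radius $1/(4c_1)$. Its fixed point is the required solution. ∎

Fix these choices. Then (4.3) gives
$$
|\alpha_i^j|+\tau^{-3/4}|\omega_i^j|+\tau^{1/4}(|w_i^j|+|\beta_i^j|)\le c\big(|X^j|+\tau^{1/4}|\chi^j|\big). \tag{4.6}
$$

**Assembling the incentive.** Let $X,\tilde x_i,\eta_i,\omega_i,w_i,\alpha_i,\beta_i$ be the sums over $j$ of $X^j,x_i^j,\eta_i^j,\omega_i^j,w_i^j,\alpha_i^j,\beta_i^j$. The process $X$ solves (3.2) driven by the $\hat W_k$, so it is the same for every team. Define $\hat u_{0i},\hat u_{1i}$ by (4.1) with $z_i=\mathbf{col}[\tilde x_i,X]$. Summing (4.5) gives
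$$
d\tilde x_i=[\tilde A\tilde x_i+\tilde F\iota^\top X+\tilde H\hat u_{0i}+\tilde B\hat u_{1i}]dt+\sigma d\hat W_i,\qquad\tilde x_i(0)=x, \tag{4.7}
$$
$$
d\eta_i=\tau^{-3/4}\big[(\tfrac12\alpha_i-\Psi_2z_i)dt+\varsigma d\hat W_i\big],\qquad\eta_i(0)=0. \tag{4.8}
$$
For a follower outside all teams, put $\alpha_i=\beta_i=0$ and define $\tilde x_i$ by (4.1) and (4.7). Finally, close the system by
$$
d\hat W_k=dY_k-\varsigma^{-1}\hat u_{1k}dt,\qquad1\le k\le N. \tag{4.9}
$$

Let $\Xi$ collect all channel states and the remaining $\tilde x_i$. After substituting (4.9), $\Xi$ solves a linear SDE driven by $(W_0,Y_1,\dots,Y_N)$, with deterministic coefficients that are locally bounded on $[0,T)$. It has a unique strong solution. Thus $\hat u_0$ and $\hat u_1$ are outputs of a finite-dimensional linear filter of the observations.

**Lemma 4.2.** *Let $u_1$ be admissible, with $|u_{1k}|\le|\hat u_{1k}|+b$ for all $k$ and some adapted $b\geq0$ satisfying $\mathbb E^{u_1}\int_0^Tb^2dt<\infty$. Then*
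$$
\mathbb E^{u_1}\big[|\alpha_i|^2+\tau^{-3/2}|\omega_i|^2+\tau^{1/2}(|\Xi|^2+|w_i|^2+|\beta_i|^2)\big](t)\le c,\qquad t<T, \tag{4.10}
$$
*where $c$ depends on $u_1$ only through a bound on $\mathbb E^{u_1}\int_0^Tb^2dt$. Moreover, $\hat u_0$ is an incentive and $\hat u_1$ is admissible.*

*Proof.* Put $\nu_k=u_{1k}-\hat u_{1k}$. Then $d\hat W_k=dW_k+\varsigma^{-1}\nu_kdt$. By (4.6), $|\hat u_{1k}|\le c|\Xi|$, so $|\nu_k|\le c|\Xi|+b$. Under $\mathbb P^{u_1}$, the drift of $\Xi$ is therefore bounded by $c\tau^{-3/4}(|\Xi|+b)$. Its $dW_0$-coefficient is bounded by $c|\Xi|$, and its other diffusion coefficients by $c\tau^{-3/4}$.

Let $\phi(t)=\mathbb E^{u_1}\sup_{s\le t}|\Xi(s)|^2$, which is finite for $t<T$ by the usual localization. The Cauchy–Schwarz and Doob inequalities, with $\int_0^t(T-s)^{-3/2}ds\le2\tau^{-1/2}$, give
$$
\phi(t)\le c\tau^{-1/2}+c\int_0^t(T-s)^{-3/4}\phi(s)ds.
$$
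The kernel is integrable and the first term is increasing. Gronwall's inequality yields $\phi(t)\le c\tau^{-1/2}$. In particular, each $\nu_k$ is square integrable on $[0,T]$. The first equation of (4.5) then gives $\sup_t\mathbb E^{u_1}|X^j|^2\le c$, and (4.10) follows from (4.6).

Taking $u_1=0$ shows that $\hat u_0,\hat u_1\in\mathcal U$. Taking the stopped profiles $u_1=\hat u_1\mathbf 1_{[0,T_k]}$, with $b=0$, verifies the hypothesis of Lemma 2.1. Hence $\hat u_1$ is admissible. ∎

## 5 Exact optimality

### 5.1 The leader's robust team optimality

**Theorem 5.1.** *Let (A1)–(A4) hold, $N>\hat N$ and $N\ge\kappa$. The pair of Section 4 satisfies $\tilde x_i=x_i$, $x^{(N)}=\iota^\top X$ and $\hat u^{(N)}=\Theta X$. Consequently, $\mathcal J_0^{wo}(\hat u_0,\hat u_1)=V_N$.*

*Proof.* Summing (4.4) over channels and teams gives $\beta^{(N)}=\Lambda_0X$ and $\alpha^{(N)}=\Lambda_1X$. Put $e=\tilde x^{(N)}-\iota^\top X$, so that $z^{(N)}=\mathcal IX+\mathbf{col}[e,0]$. By (4.1), $\hat u^{(N)}-\Theta X$ is a bounded matrix times $e$. We also have
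$$
\iota^\top A_*=(\tilde A+\tilde F)\iota^\top+\tilde H\Theta_0+\tilde B\Theta_1,\qquad\iota^\top C_*=0.
$$
Average (4.7) and subtract the equation of $\iota^\top X$. This shows that $e$ solves a homogeneous linear ODE with $e(0)=0$. Hence $e=0$ and $\hat u^{(N)}=\Theta X$.

By (4.7) and (4.9), the $\tilde x_i$ now solve (2.1), so $\tilde x_i=x_i$. Under $\mathbb P^{\hat u_1}$, the $\hat W_k$ are the true noises, and the controls are square integrable by Lemma 4.2. Proposition 3.1 applies. ∎

All measures $\mathbb P^{u_1}$ are equivalent, so the three identities remain valid after any admissible deviation.

### 5.2 The followers' Nash equilibrium

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, $\hat u_1$ is a strict Nash equilibrium for $\hat u_0$. More precisely, let $u_1$ be an admissible profile obtained by replacing $\hat u_{1i}$ with $\hat u_{1i}+\nu$. If $\mathcal J_i(\hat u_0,u_1)<\infty$, then*
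$$
\mathcal J_i(\hat u_0,u_1)=\mathcal J_i(\hat u_0,\hat u_1)+\mathbb E^{u_1}\int_0^T|\nu|^2dt. \tag{5.1}
$$
*Furthermore, with $c$ independent of $N$ and $i$,*
$$
\mathbb E^{\hat u_1}|\hat u_{0i}(t)|^2\le\frac c{\sqrt{T-t}},\qquad\mathbb E^{\hat u_1}|\hat u_{1i}(t)|^2\le c,\qquad\mathcal J_i(\hat u_0,\hat u_1)\le c. \tag{5.2}
$$

*Proof.* Write $\mathbb E=\mathbb E^{u_1}$. Lemma 4.2 applies with $b=|u_{1i}|$, so $\nu$ and $\hat u_{0i}$ are square integrable. We have $\varsigma d\hat W_i=\nu dt+\varsigma dW_i$, and $\hat W_k=W_k$ for $k\ne i$. Thus $z_i=\mathbf{col}[x_i,X]$ solves (3.7) with inputs $(\hat u_{0i},u_{1i},\nu)$. Since $u_{1i}-\Psi_1z_i=\alpha_i+(\nu-\Psi_2z_i)$, Lemma 3.1 gives
$$
\mathcal J_i(\hat u_0,u_1)-\mathbb E\int_0^T|\nu|^2dt=|z_i(0)|_{\Sigma(0)}^2+\int_0^Th\,dt+\mathbb E\int_0^Tr_i\,dt, \tag{5.3}
$$
where
$$
r_i=|\beta_i|^2+2\big\langle\alpha_i,\nu+\tfrac12\alpha_i-\Psi_2z_i\big\rangle.
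$$
We show that the last term of (5.3) does not depend on $\nu$. For a follower outside all teams, $r_i=0$.

Let $i$ belong to a team. Since $U_{ii}=0$ and $U'_{ii}=0$, the processes $\omega_i$ and $w_i$ involve only the channels $j\ne i$. These are closed systems driven by $W_0$ and the $W_k$ with $k\ne i$. This has three consequences:

- the law of $w_i$ does not depend on $\nu$;
- the drift of $\omega_i$ is $-w_i$, by (4.3) and Lemma 4.1;
- $\omega_i$ has zero covariation with $\eta_i$, by (4.8).

Consider
$$
S=\epsilon^2\tau|L_i\eta_i|^2+2\epsilon\langle L_i\eta_i,\omega_i\rangle.
$$
By (4.8) and Itô's formula, its drift is
$$
-\epsilon^2|L_i\eta_i|^2-2\epsilon\langle L_i\eta_i,w_i\rangle+2\epsilon\tau^{-3/4}\big\langle L_i^\top(\epsilon\tau L_i\eta_i+\omega_i),\nu+\tfrac12\alpha_i-\Psi_2z_i\big\rangle+\epsilon^2\tau^{-1/2}|L_i\varsigma|^2.
$$
By the definitions of $\alpha_i$ and $\beta_i$, this equals $|w_i|^2-r_i+\epsilon^2\tau^{-1/2}|L_i\varsigma|^2$.

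The stochastic integrals are martingales on each $[0,t]$ with $t<T$, because $\mathbb E\sup_{[0,t]}|\Xi|^2<\infty$. We have $S(0)=0$, and (4.10) gives $\mathbb E|S(t)|\le c\tau^{1/2}$. The same estimate makes the drift integrable on $[0,T]$. Letting $t\uparrow T$, we obtain
$$
\mathbb E\int_0^Tr_i\,dt=\mathbb E\int_0^T|w_i|^2dt+\epsilon^2\int_0^T\tau^{-1/2}|L_i\varsigma|^2dt.
$$
This is independent of $\nu$. The computation also covers $\nu=0$, by Lemma 4.2 with $b=0$. This proves (5.1) and the strict Nash property.

Under $\mathbb P^{\hat u_1}$, each channel is a closed system. Its dimension, coefficient bounds and noise intensity are bounded independently of $N$. The argument of Lemma 4.2, applied to one channel at a time, therefore bounds $\mathbb E^{\hat u_1}[|\alpha_i|^2+\tau^{1/2}|\beta_i|^2]$ uniformly in $N$. Equations (3.2), (4.1) and (4.7) then bound $\sup_t\mathbb E^{\hat u_1}|z_i|^2$ uniformly, and (5.2) follows. ∎

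Theorems 3.1, 5.1 and 5.2 together give the main result.

**Theorem 5.3.** *Let (A1)–(A4) hold, and let $N\ge2+\lceil m_F/m_L\rceil$. The following are equivalent.*

*(i) An exact robust incentive pair exists.*

*(ii) There is an exact robust incentive pair that is generated by a finite-dimensional linear filter and whose Nash equilibrium is strict.*

*(iii) Equation (3.5) with $\mu=N$ has a solution on $[0,T]$; that is, $N>\hat N$.*

### 5.3 The terminal singularity

By (5.2), the constructed controls have energy $O(\sqrt\delta)$ on $[T-\delta,T]$. This order is optimal whenever the followers' last actions need correcting. The relevant matrix is
$$
\Lambda_1(T)=\Theta_1(T)+\tilde B(T)^\top(I-N^{-1}\tilde\Gamma_2)^\top\tilde G(I-\tilde\Gamma_2)\iota^\top.
$$

**Theorem 5.4.** *Let (A1)–(A4) hold and $N>\hat N$. Suppose that $\Lambda_1(T)X(T)$ is not a.s. zero, where $X$ solves (3.2). Then every exact robust incentive pair satisfies*
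$$
\liminf_{\delta\downarrow0}\ \delta^{-1/2}\sum_{i=1}^N\mathbb E^{u_1}\int_{T-\delta}^T\big(|u_{0i}|^2+|u_{1i}|^2\big)dt>0.
$$

*Proof.* Write $\mathbb E=\mathbb E^{u_1}$, $z_i=\mathbf{col}[x_i,X]$ and $\alpha_i=u_{1i}-(\Psi_1-\Psi_2)z_i$. Proposition 3.1 gives $x^{(N)}=\iota^\top X$ and $\sum_i\alpha_i=N\Lambda_1X$. Put
$$
\ell_i=h+|u_{0i}-\Psi_0z_i|^2+|u_{1i}-\Psi_1z_i|^2-|\Psi_2z_i|^2.
$$
By the Itô computation in Lemma 3.1 with $\nu=0$, the variable $\Phi_i-\int_0^T\ell_idt$ is the terminal value of a martingale with $W_i$-integrand $-2\varsigma^\top(\Psi_1-\Psi_2)z_i$. By Lemma 3.2(i), the martingale $\mathbb E[\int_{T-\delta}^T\ell_idt\,|\,\mathcal F_t]$ therefore has $W_i$-integrand $-2\varsigma^\top\alpha_i$ on $[T-\delta,T]$.

For a continuous martingale $M$ starting at zero, the Burkholder–Davis–Gundy inequality and Doob's weak-type inequality give
$$
\mathbb E\langle M\rangle_T^{1/4}\le c\,\mathbb E\sup|M|^{1/2}\le c\,(\mathbb E|M(T)|)^{1/2}.
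$$
Applying this to the increments of the martingales above, we obtain
$$
\mathbb E\Big(\int_{T-\delta}^T|N\Lambda_1X|^2dt\Big)^{1/4}\le\sum_i\mathbb E\Big(\int_{T-\delta}^T|\alpha_i|^2dt\Big)^{1/4}\le c\sum_i\Big(\mathbb E\int_{T-\delta}^T|\ell_i|dt\Big)^{1/2}.
$$
By continuity and Fatou's lemma, the left side divided by $\delta^{1/4}$ has lower limit at least $\mathbb E|N\Lambda_1(T)X(T)|^{1/2}>0$. So $\sum_i\mathbb E\int_{T-\delta}^T|\ell_i|dt\ge c\sqrt\delta$ for small $\delta$. Finally, $|\ell_i|\le c(1+|z_i|^2+|u_{0i}|^2+|u_{1i}|^2)$, and the first two terms contribute only $O(\delta)$. ∎

## 6 An example

Let $n=m_L=m_F=1$, so that $\kappa=3$. Take
$$
F=H=O=\Gamma_1=\Gamma_2=0,\qquad\tilde A=\tilde H=\tilde Q=\tilde\Gamma_2=0,\qquad\tilde B=\tilde R_0=\tilde R_1=1,
$$
with constants $\tilde F,\tilde G,\sigma>0$. The leader's remaining data are arbitrary, subject to (A1), (A2) and (A4). Each follower wants a small terminal state, and the population average spills over to everyone at rate $\tilde F$.

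Here $P=\mathrm{diag}(P_1,0)$ and $\Theta_1=0$, so the leader wants the actions to sum to zero. The vector $\psi=\mathbf{col}[1,0,e^{\tilde F\tau}-1]$ satisfies $\dot\psi+\mathbf A^\top\psi=0$ and $\mathbf C^\top\psi=0$. Substitution shows that (3.5) is solved by
$$
\Sigma=\frac{\psi\psi^\top}{\tilde G^{-1}+\tau-\mu^{-2}\int_0^\tau(e^{\tilde Fr}-1)^2dr}
$$
as long as the denominator is positive. The denominator is concave in $\tau$ and positive at $\tau=0$, so it suffices to check $\tau=T$. Therefore
$$
\hat N^2=\frac{\tilde G}{1+\tilde GT}\int_0^T\big(e^{\tilde Fr}-1\big)^2dr.
$$
The critical size grows exponentially with the horizon. Table 1 lists values for $\tilde F=1/2$ and $\tilde G=1$. They hold for every $\sigma>0$.

**Table 1.** Critical population sizes.

| $T$ | 4 | 6 | 10 | 14 |
|---|---|---|---|---|
| $\hat N$ | 2.53 | 6.89 | 44.15 | 282.6 |
| Least $N\ge2$ with an exact pair | 3 | 7 | 45 | 283 |

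The variable $\Lambda_1(T)X(T)=\tilde G\iota^\top X(T)$ is a nondegenerate Gaussian, so Theorem 5.4 applies.

The construction of [17] does not cover this example, even with observed actions. In the notation of that paper, $\Pi_1=\Pi_2=0$ and $\eta=0$. The last algebraic equation of its CC-incentive system then forces $\Delta\equiv0$, whereas the terminal condition is $\Delta(T)=\tilde G>0$.

## 7 Conclusions

Under (A1)–(A4), with at least $2+\lceil m_F/m_L\rceil$ followers, a leader who uses only the followers' states and the common noise can attain her robust team optimum exactly when $N>\hat N$. The model thus has two critical attenuation levels. The level $\hat\gamma$ concerns the external disturbance. The level $\hat N$ concerns the disturbance that one follower causes through the population average.

Three questions are not settled here. The first is the range $\hat N<N<\kappa$, which includes two followers when $\hat N<2$. The second is whether the constructed incentive has other Nash equilibria; we have proved strictness but not uniqueness, and [11] discusses leaders who guard against multiple equilibria. The third is whether the threshold changes when incentives may also depend on the leader's own disturbed state.
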